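# Modular Shrinkage Converges Globally When Modules Are Uncorrelated

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage-based meta-learning gives each module of a model its own prior variance and learns it with a Hessian-free update. The guarantee of Chen et al. for this method covers one scalar Gaussian parameter and identifies the stationary point with infinitely many tasks. We extend it to few-shot linear regression with any number of modules, random designs and non-Gaussian tasks. When the modules have uncorrelated validation features, the stochastic algorithm converges to the true prior from every initialization, at rate $T^{-1/2}$ after $T$ tasks. For isotropic Gaussian features and a balanced split, its error over all modules matches a minimax lower bound up to constants and a lower-order term. The condition on the features is sharp: for every other nonsingular covariance, there is a well-specified problem on which the true prior is reached with probability zero. A shared preconditioner removes this failure.

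## 1 Introduction

A meta-learner has to decide how far each part of its model should move on a new task. Chen et al. [1] make this decision with one prior variance per module. They learn the prior mean with a Reptile-type update [3], and the variances with an approximate gradient of the validation likelihood. Their main theoretical result [1, Proposition 4] treats a single module with one parameter. It shows that, in the limit of infinitely many tasks, the stationary point of the updates is the true prior.

The approximate gradient discards an inverse Hessian. In one dimension this only drops a positive factor. With several modules it changes the direction of the update, so the scalar result does not tell us whether the method works in the setting it was designed for.

We answer this question for linear regression. If the modules are uncorrelated on validation data, the expected update obeys a maximum principle: the module with the largest relative error is pushed towards its true variance. This holds however singular or ill-conditioned the training design is. From it we derive global convergence (Proposition 1) and a minimax optimal rate, explicit in the dimension, module sizes and number of shots (Proposition 2).

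We then show that no weaker condition on the feature covariance suffices (Proposition 3), and give two ways to handle correlated modules (Corollary 1 and Proposition 4). Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Hierarchical Bayes formulation of few-shot regression

Partition the coordinates of $\mathbb R^d$ into $M$ modules of sizes $D_1,\dots,D_M$, with coordinate projections $P_1,\dots,P_M$. Write $s_m=\sigma_m^2>0$ for the prior variance of module $m$, and $\Sigma=\sum_m s_mP_m$. Stars denote true values.

Tasks are independent and identically distributed. Each has a parameter $\theta$ with mean $\phi^*$ and covariance $\Sigma^*$, and supplies $N\ge1$ training and $K\ge1$ validation examples:
$$y=X\theta+\varepsilon\in\mathbb R^N,\qquad y'=X'\theta+\varepsilon'\in\mathbb R^K. \tag{1}$$
We assume throughout that:

- $\theta,X,X',\varepsilon,\varepsilon'$ are independent, and both noise vectors have mean zero and identity covariance;
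- $\theta$, $\varepsilon$ and $X'$ have finite fourth moments;
- no fixed $u\ne0$ satisfies $Xu=0$ almost surely;
- the matrix $G=\mathbb E[X'^\top X']$ satisfies $P_mGP_m\neq0$ for every $m$.

We allow $N<d$, and the training and validation designs may have different laws. The modules are **uncorrelated** if $G$ is block diagonal, that is, $P_mGP_j=0$ for $m\ne j$. This always holds when $M=1$. It also holds when the modules use centered features of independent inputs.

**Example (Scalar normal model).** The setting of [1, Proposition 4] is $M=d=1$, $X=\mathbf 1_N$, $X'=\mathbf 1_K$, with Gaussian $\theta,\varepsilon,\varepsilon'$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 3 Learning strategy

Given $(\phi,s)$, a task is adapted by computing the MAP estimate
$$\hat\theta=\operatorname*{argmin}_{\vartheta}\ |y-X\vartheta|^2+(\vartheta-\phi)^\top\Sigma^{-1}(\vartheta-\phi).$$
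The update directions of [1, Eqs. (2) and (4)] for $\phi$ and $\log s_m$ are
$$f=\Sigma^{-1}(\hat\theta-\phi),\qquad g_m=(\hat\theta-\phi)^\top P_mX'^\top(y'-X'\hat\theta). \tag{2}$$
A point $(\phi,s)$ is **stationary** if $\mathbb Ef=0$ and $\mathbb Eg=0$ there.

We study the method with one fresh task per step and a converged inner loop. The iterates are clipped to an arbitrary compact box $\mathcal B\subset\mathbb R^d\times(0,\infty)^M$ containing $(\phi^*,s^*)$.

> **Algorithm 1: Shrinkage with clipping.**
> Input: $(\phi_0,s_0)\in\mathcal B$, step sizes $\gamma_t>0$, and scale factors $\beta_0,\dots,\beta_M>0$.
> For $t=1,2,\dots$:
> 1. Draw a task and compute (2).
> 2. Set $\phi\leftarrow\phi+\gamma_t\beta_0f$ and $\log s_m\leftarrow\log s_m+\gamma_t\beta_mg_m$.
> 3. Clip each coordinate to $\mathcal B$ and call the result $(\phi_t,s_t)$.

We always assume $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. The errors are $e=\phi^*-\phi$ and $v_m=\log(s_m/s_m^*)$.

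## 4 Theoretical evaluation

**Uncorrelated modules.** The first result needs no Gaussian assumption and no bound on the condition number of the training problem.

**Proposition 1 (Global convergence).** *Suppose the modules are uncorrelated.*

1. *The only stationary point in $\mathbb R^d\times(0,\infty)^M$ is $(\phi^*,s^*)$.*
2. *From every initialization, Algorithm 1 converges almost surely to $(\phi^*,s^*)$.*
3. *There are constants $a_0,L$ such that, if $\gamma_t=a/(t+t_0)$ with $a\ge a_0$ and $t_0\ge aL$, then $\mathbb E|e_T|+\mathbb E\|v_T\|_\infty=O(T^{-1/2})$.*

**Few-shot regime.** To make the rate explicit, let $\theta,\varepsilon,\varepsilon'$ be Gaussian and let $X,X'$ have independent standard normal entries. Fix $R\ge2$ and scales $\bar s_m>0$ with
$$\sum_mD_m\bar s_m\le R,\qquad (N+K)\max_m\bar s_m\le R. \tag{3}$$
Let $\mathcal B$ be given by $\bar s_m/R\le s_m\le\bar s_m$ and $\phi_i^2\le R\bar s_m$ for coordinates $i$ in module $m$. For example, $\bar s_m=1/d$ permits any number of shots up to order $d$. Put $\mathcal I_m=NKD_m\bar s_m^2$, number the modules so that $\mathcal I_1\le\dots\le\mathcal I_M$, and define
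$$\epsilon_T=\max_m\sqrt{\frac{\log(m+1)}{T\,\mathcal I_m}},\qquad \ell=\log(2dT).$$

**Proposition 2 (Minimax rate).** *In this setting there are positive constants $a,t_0,c,C$, depending only on $R$, for which the following hold for all $T\ge1$.*

1. *Take $\gamma_t=a/(t+t_0)$, $\beta_0=1/N$ and $\beta_m=1/\mathcal I_m$. For every true prior and every initialization in $\mathcal B$,*
$$\mathbb E\|v_T\|_\infty\le C\epsilon_T+\frac{C\,\ell^4}{T\min(N,K)\min_m\bar s_m}. \tag{4}$$
2. *Suppose $M\ge2$, and that either the scales are equal or $\mathcal I_2\le R\,\mathcal I_1$. Every estimator $\hat s$ based on all the data from $T$ tasks satisfies*
$$\sup_{(\phi^*,s^*)\in\mathcal B}\mathbb E\max_m\Big|\log\frac{\hat s_m}{s_m^*}\Big|\ge c\min\Big\{1,\frac{\sqrt{NK}}{N+K}\,\epsilon_T\Big\}. \tag{5}$$

Clipping also gives $\|v_T\|_\infty\le\log R$. The bounds therefore match up to constants when $N=K$ and $T\ge\ell^8\max_mD_m$. With one module per weight, $\bar s_m=1/d$ and $N=K\le d$, the optimal error is of order $\min\{1,(d/N)\sqrt{(\log d)/T}\}$. A single pass of Algorithm 1 attains it once $T\ge\ell^8$.

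**Correlated modules.** Now let all training and validation rows be independent draws from one law with second moment $\Gamma\succ0$, so that $G=K\Gamma$.

**Proposition 3 (Necessity of uncorrelated modules).** *Fix the modules, $N$, $K$, and any $\Gamma\succ0$ that is not block diagonal. There are a centered, finitely supported feature law with covariance $\Gamma$ and variances $s^*$ with the following properties, for every choice of $\beta$.*

1. *The true prior is a linearly unstable stationary point of the expected update.*
2. *If $\theta,\varepsilon,\varepsilon'$ are bounded, the true prior is interior to $\mathcal B$, and $\gamma_t=a/(t+t_0)$, then Algorithm 1 converges to the true prior with probability zero.*

Together, Propositions 1 and 3 show that the algorithm is consistent for every feature law with second moment $\Gamma$ and every prior **if and only if** $\Gamma$ is block diagonal.

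One matrix shared by all tasks repairs the update. Suppose $G\succeq\lambda_0I$ for a known $\lambda_0>0$. Let $\hat G_t$ be the average of $X'^\top X'$ over the tasks before step $t$, with eigenvalues below $\lambda_0$ raised to $\lambda_0$, and let $\hat G_1=\lambda_0I$.

**Corollary 1 (Arbitrary correlations).** *Replace $X'^\top(y'-X'\hat\theta)$ in (2) by $\hat G_t^{-1}X'^\top(y'-X'\hat\theta)$. With step sizes as in Proposition 1(3), conclusions 2 and 3 of that proposition hold whether or not $G$ is block diagonal.*

For Gaussian features and one-shot training, the original directions (2) suffice.

**Proposition 4 (One-shot learning with correlated Gaussian features).** *Let $N=1$ and let the rows have law $\mathcal N(0,\Gamma)$, for any $\Gamma\succ0$. Then $(\phi^*,s^*)$ is the only stationary point. Moreover, put $\pi_m=s_m/(1+\operatorname{tr}\Gamma\Sigma)$. Replace the variance update by $\pi_m\leftarrow\pi_m+\gamma_tg_m/s_m$, followed by Euclidean projection onto a compact convex subset of*
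$$\mathcal S=\Big\{\pi\in(0,\infty)^M:\ \sum_m\pi_m\operatorname{tr}(P_m\Gamma)<1\Big\}$$
*that contains $\pi^*$. The iterates then converge almost surely to the true prior.*

## 5 Conclusions

The scalar guarantee of [1] extends to global convergence in modular few-shot regression, with an optimal rate in the isotropic Gaussian case. Block diagonality is exactly the condition on the feature covariance under which convergence holds for all feature laws. The analysis assumes a linear model, a converged inner loop and a known box containing the true prior. We have not determined whether the stationary point remains unique for correlated Gaussian features when $N\ge2$.

## A Related work

The modular model and the updates (2) are due to Chen et al. [1], who motivate dropping the likelihood Hessian by assuming that the prior dominates the data. Their conference version [2] instead approximates the inverse Hessian with conjugate gradients. Similar Hessian-free approximations appear in hyperparameter optimization [4, 5] and implicit networks [6]. Fung et al. [6] prove that theirs is a descent direction under conditioning assumptions. Our argument does not use descent of the validation loss.

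Linear meta-learning has been analyzed with other algorithms. Bai et al. [7] study learning the prior mean. Konobeev et al. [8] give matching risk bounds for a known task covariance, and propose EM without an analysis when it is unknown. Balasubramanian et al. [9] and Jin et al. [10] estimate the covariance by batch moment matching. Li et al. [11] obtain optimal rates for a fixed number of variance components. Consistent estimation of the prior is therefore known to be possible. Our contribution is to determine when the updates (2) achieve it, and to prove their optimality in the maximum norm with a growing number of modules.

The sign pattern in Lemma 1 is that of a cooperative system, a class studied in stochastic approximation by Benaïm [14]. Lemma 2 adapts to clipped iterates the device of subtracting an auxiliary noise process, which comes from analyses of Q-learning [12, 13].

## B Global convergence

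In this appendix, constants may depend on the task distribution, the box and the step-size parameters.

### B.1 The expected update

Define
$$Z=X\Sigma^{1/2},\qquad B=(I+Z^\top Z)^{-1},\qquad W=I-B,\qquad \tilde G=\Sigma^{1/2}G\Sigma^{1/2}.$$
The matrices $B$, $W$ and $ZB$ have operator norm at most one, and $BZ^\top ZB=BW$. With $\omega=\Sigma^{-1/2}(\theta-\phi)$, the normal equations give
$$\Sigma^{-1/2}(\hat\theta-\phi)=W\omega+BZ^\top\varepsilon,\qquad \Sigma^{-1/2}(\theta-\hat\theta)=B\omega-BZ^\top\varepsilon. \tag{6}$$
The moment assumptions therefore bound the second moments of $f$ and $g$ uniformly on $\mathcal B$.

**Lemma 1 (Maximum principle).** *Let $\tilde e=\Sigma^{-1/2}e$ and $\delta_j=s_j^*/s_j-1$. Then $\mathbb Ef=Qe$ and $\mathbb Eg=A\delta+b$, where*
$$Q=\Sigma^{-1/2}\mathbb E[W]\Sigma^{-1/2}\succ0,\qquad A_{mj}=\mathbb E\operatorname{tr}(P_m\tilde GBP_jW),\qquad b_m=\tilde e^\top\mathbb E[WP_m\tilde GB]\tilde e. \tag{7}$$
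*If the modules are uncorrelated, then $A_{mj}\le0$ for $j\ne m$, and $k_m:=\sum_jA_{mj}>0$.*

*Proof.* Both $W$ and $BW$ are positive semidefinite and have the same kernel as $Z$. Their expectations are thus positive definite. The formula for $\mathbb Ef$ follows from (6).

Put $\Delta=\mathbb E[\omega\omega^\top]-I=\sum_j\delta_jP_j+\tilde e\tilde e^\top$. Given $X$, the expected outer product of the second vector in (6) with the first is
$$B(I+\Delta)W-BZ^\top ZB=B\Delta W.$$
Averaging $g_m$ over the validation data gives $(\hat\theta-\phi)^\top P_mG(\theta-\hat\theta)$. Hence
$$\mathbb E[g_m\mid X]=\operatorname{tr}(P_m\tilde GB\Delta W), \tag{8}$$
which proves (7).

For uncorrelated modules, $G_m:=P_m\tilde G=P_m\tilde GP_m$ is positive semidefinite and nonzero. If $j\ne m$, then $P_jWP_m=-P_jBP_m$, so
$$A_{mj}=-\mathbb E\operatorname{tr}(G_m\,BP_jB)\le0.$$
Finally, $k_m=\operatorname{tr}(G_m\mathbb E[BW])>0$. □

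For uncorrelated modules we can now write
$$(A\delta)_m=k_m\delta_m+\sum_{j\ne m}|A_{mj}|(\delta_m-\delta_j).$$
Choose $R$ such that $\|v\|_\infty\le\log R$ on $\mathcal B$. Since $\delta_j=\exp(-v_j)-1$, the mean value theorem gives $\delta_m=-\rho_mv_m$ and $\delta_m-\delta_j=-\rho_{mj}(v_m-v_j)$, with $\rho_m,\rho_{mj}\in[1/R,R]$. Thus $\beta_m(A\delta)_m=-(\Lambda v)_m$ for a matrix $\Lambda$ satisfying
$$\Lambda_{mj}\le0\ \ (j\ne m),\qquad \sum_j\Lambda_{mj}\ge\frac{\beta_mk_m}{R},\qquad \Lambda_{mm}\le R\beta_mA_{mm}. \tag{9}$$

### B.2 Controlling the iterates

**Lemma 2 (Pathwise bound).** *Let $\Pi$ clip to a box containing $0$, and let*
$$v_t=\Pi(v_{t-1}-\gamma_t\Lambda_tv_{t-1}+\gamma_t\xi_t).$$
*Suppose each $\Lambda_t$ has nonpositive off-diagonal entries, row sums at least $\kappa>0$, and diagonal entries at most $L$.*

1. *If $\sum_t\gamma_t\xi_t$ converges, then $v_t\to0$.*
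2. *If $\gamma_t=a/(t+t_0)$ with $a\kappa\ge2$ and $t_0\ge aL$, then*
$$(T+t_0)\|v_T\|_\infty\le t_0\|v_0\|_\infty+2a(aL+1)\max_{t\le T}\Big\|\sum_{i\le t}\xi_i\Big\|_\infty.$$

*Proof.* When $\gamma_tL\le1$, the matrix $I-\gamma_t\Lambda_t$ is nonnegative and has row sums at most $1-\kappa\gamma_t$. The absolute row sums of $\Lambda_t$ are at most $2L$. A clipped coordinate lies between zero and its unclipped value. Consequently, for any sequence $w_t$, the numbers $z_t=\|v_t-w_t\|_\infty$ satisfy
$$z_t\le\max\Big\{\|w_t\|_\infty,\ (1-\kappa\gamma_t)z_{t-1}+2L\gamma_t\|w_{t-1}\|_\infty+\|w_{t-1}+\gamma_t\xi_t-w_t\|_\infty\Big\}. \tag{10}$$

For part 1, take $w_t=-\sum_{i>t}\gamma_i\xi_i$. Then $w_t\to0$ and the last term in (10) vanishes. For each $\eta>0$ and all large $t$, we obtain $(z_t-\eta)^+\le(1-\kappa\gamma_t)(z_{t-1}-\eta)^+$. Since $\sum_t\gamma_t=\infty$, it follows that $z_t\to0$.

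For part 2, take $w_t=\gamma_t\sum_{i\le t}\xi_i$. Let $S$ be the maximum in the statement, $n=t+t_0$, and $H=(2La^2+a)S$. The last term in (10) is at most $aS/(n(n-1))$. Multiplying (10) by $n$ gives
$$nz_t\le\max\Big\{aS,\ \Big(1-\frac1{n-1}\Big)(n-1)z_{t-1}+\frac H{n-1}\Big\}.$$
By induction, $nz_t\le\max\{t_0z_0,H\}$. Adding $n\|w_t\|_\infty\le aS$ proves the claim. □

We also use the Robbins–Siegmund theorem [15]: if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\alpha_t+\chi_t$ and $\sum_t\chi_t<\infty$ almost surely, then $V_t$ converges and $\sum_t\alpha_t<\infty$ almost surely.

*Proof of Proposition 1.* At a stationary point, $Qe=0$, so $e=0$ and $A\delta=0$. By Lemma 1, $A$ is strictly diagonally dominant. Hence $\delta=0$. Conversely, (7) shows that the true prior is stationary.

By continuity, $\beta_0Q\succeq\lambda I$ on $\mathcal B$ for some $\lambda>0$. Clipping does not increase the distance to $\phi^*$, so
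$$\mathbb E[|e_t|^2\mid\mathcal F_{t-1}]\le(1-2\lambda\gamma_t)|e_{t-1}|^2+C\gamma_t^2. \tag{11}$$
It follows that $|e_t|^2$ converges and $\sum_t\gamma_t|e_{t-1}|^2<\infty$ almost surely. Thus $e_t\to0$.

By (9) and compactness, $v_t$ obeys the recursion of Lemma 2 with fixed $\kappa,L$ and
$$\xi_{t,m}=\beta_m\big(g_{t,m}-\mathbb E[g_{t,m}\mid\mathcal F_{t-1}]\big)+\beta_mb_{t,m},\qquad |b_{t,m}|\le C|e_{t-1}|^2. \tag{12}$$
The first term is a martingale difference with bounded variance. Therefore $\sum_t\gamma_t\xi_t$ converges almost surely, and $v_t\to0$.

For part 3, take $a_0=\max(2/\kappa,1/\lambda)$. Induction in (11) gives $\mathbb E|e_t|^2\le C/(t+t_0)$. Doob's inequality and (12) then give
$$\mathbb E\max_{t\le T}\Big\|\sum_{i\le t}\xi_i\Big\|_\infty\le C\sqrt T+C\log(2T).$$
Lemma 2(2) completes the proof. □

*Proof of Corollary 1.* Raising eigenvalues to $\lambda_0$ is the Frobenius projection onto a convex set containing $G$. Hence $\mathbb E\|\hat G_t-G\|_F\le Ct^{-1/2}$. Since $\hat G_t$ depends only on earlier tasks, (8) holds conditionally on the past with $G$ replaced by
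$$\hat G_t^{-1}G=I+\hat G_t^{-1}(G-\hat G_t).$$
The preceding proof therefore applies with the block diagonal matrix $I$ in place of $G$, and an extra term $r_t$ in (12) with $\mathbb E|r_t|\le Ct^{-1/2}$. Variances remain bounded because $\|\hat G_t^{-1}\|\le1/\lambda_0$. Finally, $\sum_t\gamma_t\mathbb E|r_t|<\infty$ and $\sum_{t\le T}\mathbb E|r_t|\le C\sqrt T$, so both conclusions follow. □

## C Derivation of the minimax rate

Here $\tilde G=K\Sigma$, and constants depend only on $R$. We use three standard inequalities for $p\ge2$.

- If $\zeta$ has independent centered coordinates with bounded sub-Gaussian norms, then $\||\Psi\zeta|\|_p\le C\sqrt p\|\Psi\|_F$ and $\|\zeta^\top\Psi\zeta-\mathbb E\zeta^\top\Psi\zeta\|_p\le Cp\|\Psi\|_F$ [16, Theorems 1.1 and 2.1].
- A smooth function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\||\nabla F|\|_p$ [17].
- A real martingale $S_t$ with $S_0=0$ and increments $\xi_t$ satisfies [18, Theorem 4.1]
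$$\Big\|\max_t|S_t|\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)^{1/2}\Big\|_p+Cp\,\Big\|\max_t|\xi_t|\Big\|_p. \tag{13}$$

### C.1 The upper bound

Set $h_m=(\operatorname{tr}P_mW)^{1/2}$. Since $W\preceq Z^\top Z$,
$$\mathbb Eh_m^2\le ND_m\bar s_m,\qquad \|h_m\|_p\le C\sqrt{pND_m\bar s_m}. \tag{14}$$

**Lemma 3 (Size of the expected update).** *On $\mathcal B$, the matrix $Q$ is diagonal with $cN\le Q_{ii}\le N$. Also $c\,\mathcal I_m\le k_m\le A_{mm}\le\mathcal I_m$ and $|b_m|\le2\mathcal I_m\|\tilde e\|_\infty^2$.*

*Proof.* The law of $X$ is invariant under sign changes of its columns, so $\mathbb EW$ and $\mathbb E[WP_mB]$ are diagonal. Let $\Omega=I+ZZ^\top$, and let $x$ be a column of $X$ in module $m$. By (3),
$$\mathbb E[x^\top\Omega x]=N\big(1+\operatorname{tr}\Sigma+(N+1)s_m\big)\le N(1+2R).$$
The map $\psi\mapsto N^{-1}\mathbb E[x^\top\psi(\Omega)x]$ is integration against a probability measure. Jensen's inequality therefore gives $\mathbb E[x^\top\Omega^{-q}x]\ge N(1+2R)^{-q}$ for $q=1,2$.

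Since $W=Z^\top\Omega^{-1}Z$ and $BW=Z^\top\Omega^{-2}Z$, this proves the lower bounds on $Q_{ii}$ and on $k_m=Ks_m\mathbb E\operatorname{tr}(P_mBW)$. The upper bounds follow from $\Omega\succeq I$, Lemma 1, and $A_{mm}\le Ks_m\mathbb Eh_m^2$. Finally, the diagonal entries of $WP_mB=WP_m-WP_mW$ have absolute sum at most $2h_m^2$, which bounds $b_m$. □

**Lemma 4 (Size of the noise).** *On $\mathcal B$, for $p\ge2$,*
$$\|f_i-\mathbb Ef_i\|_p\le Cp\sqrt N,\qquad \|g_m-\mathbb Eg_m\|_p\le Cp^3\sqrt{\mathcal I_m}.$$

*Proof.* Let $J$ be a diagonal matrix of independent random signs. Replacing $(X,X',\theta-\phi)$ by $(XJ,X'J,J(\theta-\phi))$ leaves $g_m$ and $|f_i|$ unchanged. The new designs are Gaussian and independent of the new parameter.

We may thus bound $\|f_i\|_p$ and $\|g_m-\mathbb Eg_m\|_p$ assuming that $\zeta=(\omega,\varepsilon)$ has independent symmetric coordinates. Their sub-Gaussian norms are bounded by the definition of $\mathcal B$. Equation (8) then holds with a diagonal $\Delta$ of bounded norm.

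The vectors in (6) are $U\zeta$ and $U'\zeta$, where $U=[W,\ BZ^\top]$ and $U'=[B,\ -BZ^\top]$. These matrices satisfy $UU^\top=W$ and $U'U'^\top=B$. Given $X$, the $L^p$ norm of $f_i$ is at most $C\sqrt{pW_{ii}/\Sigma_{ii}}\le C\sqrt p\,|X_{\cdot i}|$. This proves the first claim.

For the second, we split $g_m-\mathbb Eg_m$ into three differences.

*Validation data.* Given $(X,\zeta)$, put $u=P_m(\hat\theta-\phi)$ and $r=\theta-\hat\theta$. Then $g_m=\sum_{k\le K}(u^\top x_k')(r^\top x_k'+\varepsilon_k')$ is a Gaussian quadratic form with Frobenius norm at most $\sqrt K|u|(1+|r|)$. Given $X$, the $L^{2p}$ norms of $|u|$ and $|r|$ are at most $C\sqrt{p\bar s_m}\,h_m$ and $C\sqrt{p\operatorname{tr}\Sigma}$, respectively. Hence
$$\|g_m-\mathbb E[g_m\mid X,\zeta]\|_p\le Cp^2\sqrt{K\bar s_m}\,\|h_m\|_p.$$

*Task parameter and training noise.* We have $\mathbb E[g_m\mid X,\zeta]=Ks_m\zeta^\top U^\top P_mU'\zeta$ and $\|U^\top P_mU'\|_F\le h_m$. Hence
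$$\|\mathbb E[g_m\mid X,\zeta]-\mathbb E[g_m\mid X]\|_p\le CpK\bar s_m\|h_m\|_p.$$

*Training design.* Let $F=\mathbb E[g_m\mid X]=Ks_m\operatorname{tr}(P_mB\Delta W)$. Using $\mathrm dW=-\mathrm dB=B\,\mathrm d(Z^\top Z)B$, we find
$$\nabla_XF=Ks_mZ(Y+Y^\top)\Sigma^{1/2},\qquad Y=B(P_m\Delta-P_mW\Delta-\Delta WP_m)B.$$
As $\Delta$ commutes with $P_m$, each term of $Z(Y+Y^\top)$ contains a factor $ZBP_m$ or $WP_m$. Both have Frobenius norm at most $h_m$, and the other factors have bounded operator norm. By (3), $\|\Sigma\|\le R$. Therefore
$$\|F-\mathbb EF\|_p\le C\sqrt p\,K\bar s_m\|h_m\|_p.$$

Add the three bounds, and use $K\bar s_m\le\sqrt{RK\bar s_m}$ and (14). □

*Proof of Proposition 2(1).* Consider at most $d$ martingales $S^{(j)}$ starting at zero, whose increments have conditional $L^p$ norm at most $p^3\lambda_j$ for all $p\ge2$. We claim that
$$\Big\|\max_j\max_{t\le T}|S_t^{(j)}|\Big\|_2\le C\max_j\lambda_j\Big(\sqrt{T\log(j+1)}+\ell^4\Big). \tag{15}$$
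Take $p_j=4+2\log j$ and $q_j=p_j+\log T$. The largest increment of $S^{(j)}$ has $L^{p_j}$ norm at most $T^{1/q_j}q_j^3\lambda_j\le3q_j^3\lambda_j$. By (13), the number $\mu=\max_j\|\max_t|S_t^{(j)}|\|_{p_j}$ is bounded by the right side of (15). For $x\ge1$, Markov's inequality gives
$$\mathbb P\Big(\max_{j,t}|S_t^{(j)}|>3\mu x\Big)\le\sum_j(3x)^{-p_j}\le x^{-4}\sum_jj^{-2}.$$
Integrating this tail proves (15).

By Lemma 3 and (9), both $\phi_t-\phi^*$ and $v_t$ satisfy Lemma 2 with $\kappa,L$ depending only on $R$. Choose $a=2/\kappa$ and $t_0=aL$.

For $\phi_t$, Lemma 4 allows $\lambda_j=C/\sqrt N$. Also $\|e\|_\infty^2\le C/N$ throughout $\mathcal B$. Lemma 2(2) and (15) thus give, for $t\le T$,
$$\mathbb E\|e_t\|_\infty^2\le\frac CN\min\Big\{1,\ \frac{\ell}{t+1}+\frac{\ell^8}{(t+1)^2}\Big\}.$$
Summing yields $\sum_{t<T}\mathbb E\|e_t\|_\infty^2\le C\ell^4/N$.

For $v_t$, use (12). Bound its martingale part by (15) with $\lambda_m=C/\sqrt{\mathcal I_m}$, and its remaining part by Lemma 3. Lemma 2(2) gives
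$$T\,\mathbb E\|v_T\|_\infty\le C\Big(1+T\epsilon_T+\frac{\ell^4}{\sqrt{\mathcal I_1}}+\frac{\ell^4}{N\min_m\bar s_m}\Big).$$
This implies (4), since $\sqrt{\mathcal I_1}\ge\min(N,K)\min_m\bar s_m$ and $N\bar s_m\le R$. □

### C.2 The lower bound

We use the following consequence of the Le Cam and Fano bounds [19, Theorems 2.2 and 2.5]. Suppose a base parameter and $k\ge1$ alternatives are pairwise at distance at least $\eta$. If every alternative has Kullback–Leibler divergence at most $\frac1{20}\log(k+2)$ from the base, then the minimax expected error is at least $c\eta$.

*Proof of Proposition 2(2).* Fix $\phi^*=0$ and take base variances $3\bar s_j/4$. Let $m\ge2$ and $0<\eta\le1/4$. Choose $l\le m$ maximizing $D_l\bar s_l$. For each $j\le m$ other than $l$, add to the base covariance the matrix
$$V_j=\eta\bar s_j\big(P_j-(D_j/D_l)P_l\big).$$
These $m$ priors lie in $\mathcal B$ and are pairwise at distance at least $\log(1+4\eta/3)\ge\eta$ in the loss of (5). Moreover,
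$$\operatorname{tr}V_j=0,\qquad \operatorname{tr}V_j^2\le2\eta^2\mathcal I_m/(NK). \tag{16}$$

Let $\bar X$ stack the $n=N+K$ rows of a task. Given $\bar X$, the responses are centered Gaussian with covariance $\Omega_j\succeq I$, where $\Omega_j-\Omega_0=\bar XV_j\bar X^\top$. Their divergence from the base is at most the symmetrized divergence, which equals
$$\tfrac12\operatorname{tr}\big[\Omega_0^{-1}(\Omega_j-\Omega_0)\Omega_j^{-1}(\Omega_j-\Omega_0)\big]\le\tfrac12\|\bar XV_j\bar X^\top\|_F^2.$$
Gaussian fourth moments give
$$\mathbb E\|\bar XV_j\bar X^\top\|_F^2=n(n+1)\operatorname{tr}V_j^2+n(\operatorname{tr}V_j)^2.$$
The divergence for $T$ tasks is therefore at most $2Tn^2\eta^2\mathcal I_m/(NK)$. Choosing
$$\eta^2=\min\Big\{\frac1{16},\ \frac{NK\log(m+1)}{40\,n^2T\,\mathcal I_m}\Big\}$$
proves the bound for the $m$th term of $\epsilon_T$.

It remains to treat $m=1$. If $\mathcal I_2\le R\,\mathcal I_1$, this term is at most $\sqrt R$ times the second. If the scales are equal, use the single alternative $j=1$, $l=2$. Since $D_2\ge D_1$, it satisfies (16) with $m=1$, and the same argument applies. □

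## D Additional analysis of correlated modules

### D.1 Instability of the true prior

We use Pemantle's theorem [20, Theorem 1]. Let $x_t=x_{t-1}+\gamma_t(F(x_{t-1})+\xi_t)$, where $F$ is smooth, $\gamma_t\asymp1/t$, and $\xi_t$ are martingale differences. Suppose $F(x^*)=0$ and $DF(x^*)$ has an eigenvalue with positive real part. Suppose also that, near $x^*$, the noise is bounded and $\mathbb E[(u^\top\xi_t)^+\mid\mathcal F_{t-1}]\ge c>0$ for every unit vector $u$. Then $\mathbb P(x_t\to x^*)=0$.

*Proof of Proposition 3.* Relabel the modules so that $\Gamma_{il}\ne0$ for a coordinate $i$ of module 1 and a coordinate $l$ of module 2. Take $s_1^*/s_2^*$ small enough that $\tilde\Gamma=\Sigma^{*1/2}\Gamma\Sigma^{*1/2}$ satisfies $|\tilde\Gamma_{il}|>2\tilde\Gamma_{ii}$.

For $z\in\mathbb R^d$, put $W_z=zz^\top/(1+|z|^2)$ and define the $M\times M$ matrix
$$H(z)_{mj}=\operatorname{tr}\big(P_m\tilde\Gamma(I-W_z)P_jW_z\big).$$
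Let $u_1,\dots,u_d$ be the standard basis, and let $z_1=u_i+\operatorname{sign}(\Gamma_{il})u_l$. Then
$$H(z_1)_{11}=(2\tilde\Gamma_{ii}-|\tilde\Gamma_{il}|)/9<0.$$
For $m\ge2$, let $z_m$ be a basis vector in module $m$. The only nonzero entry of $H(z_m)$ is $H(z_m)_{mm}=z_m^\top\tilde\Gamma z_m/4>0$.

Set $w_1=\eta$, $w_m=1$ for $m\ge2$, and $A_0=\sum_mw_mH(z_m)$. As $\eta\to0$,
$$\eta^{-1}\det A_0\to\prod_mH(z_m)_{mm}<0.$$
Fix $\eta>0$ with $\det A_0<0$. For small $q>0$, the matrix $\tilde\Gamma_q=\tilde\Gamma-q\sum_mw_mz_mz_m^\top$ is positive definite. Let the random vector $z$ equal

- $z_m$ with probability $qw_m$, for $m\le M$;
- $(\sqrt d/q)\tilde\Gamma_q^{1/2}u_k$ with probability $q^2/d$, for $k\le d$;
- zero with the remaining probability.

Define a feature row by $x=\pm\Sigma^{*-1/2}z$, with an independent fair sign. It is centered and has covariance exactly $\Gamma$.

Outside an event of probability $O(q^2)$, the matrix $Z$ at $s^*$ is either zero or has a single nonzero row, equal to some $\pm z_m$. Since $B$ and $W$ are bounded, (7) gives
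$$A(s^*)=NKqA_0+O(q^2).$$
Fix $q$ small enough that $\det A(s^*)<0$.

By Lemma 1, the Jacobian of the expected update at the true prior, in coordinates $(\phi,v)$, is block diagonal. Its blocks are $-\beta_0Q$ and $-\operatorname{diag}(\beta_1,\dots,\beta_M)A(s^*)$. A real matrix with negative determinant has a negative eigenvalue, so the second block has a positive eigenvalue. This proves part 1.

For part 2, the expected update is smooth because the feature law has finite support. We check that $(f,g)$ has positive definite covariance at the true prior. There, $\hat\theta-\phi^*$ is centered with covariance $\Sigma^{*1/2}\mathbb E[W]\Sigma^{*1/2}\succ0$. Thus every nonzero linear function of $f$ has positive variance. If $\alpha\neq0$, conditioning on everything except $\varepsilon'$ gives, for any $u$,
$$\operatorname{Var}(u^\top f+\alpha^\top g)\ge\mathbb E\Big|X'\sum_m\alpha_mP_m(\hat\theta-\phi^*)\Big|^2>0.$$

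By continuity, the noise covariance is uniformly positive definite near the true prior. A centered variable $\xi$ with $|\xi|\le C$ satisfies $\mathbb E\xi^+\ge\operatorname{Var}(\xi)/(2C)$, so the noise conditions hold.

A path converging to the true prior is eventually never clipped. Apply Pemantle's theorem to the unclipped recursion started from the iterate at each deterministic time, and take a countable union. □

### D.2 One-shot learning with Gaussian features

*Proof of Proposition 4.* By Lemma 1, stationarity forces $\phi=\phi^*$, which we assume for now. For the training row $x$, put
$$c=1+x^\top\Sigma x,\qquad c^*=1+x^\top\Sigma^*x,\qquad \chi_m=|P_mx|^2-\operatorname{tr}(P_m\Gamma).$$
With $r=y-x^\top\phi^*$, we have $\hat\theta-\phi^*=\Sigma xr/c$. Also $\mathbb E[r^2\mid x]=c^*$ and $\mathbb E[(\theta-\phi^*)r\mid x]=\Sigma^*x$. Hence
$$\frac{\mathbb Eg_m}{s_m}=K\,\mathbb E\Big[x^\top P_m\Gamma\Big(\frac{\Sigma^*x}c-\frac{c^*\Sigma x}{c^2}\Big)\Big]=\frac K2\,\mathbb E\Big[x^\top P_m\Gamma\nabla\frac{c^*}c\Big]=\frac K2\,\mathbb E\Big[\chi_m\frac{c^*}c\Big].$$
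The last step is Gaussian integration by parts.

Let $\tau=\mathbb Ec$ and $\tau^*=\mathbb Ec^*$. The map $s\mapsto\pi$ is a bijection onto $\mathcal S$, since $1/\tau=1-\sum_m\pi_m\operatorname{tr}(P_m\Gamma)$. The variable
$$Y=\frac{c^*}{\tau^*}-\frac c\tau=\sum_m(\pi_m^*-\pi_m)\chi_m$$
is centered, and $c^*/c=\tau^*Y/c+\tau^*/\tau$. Therefore
$$\sum_m(\pi_m^*-\pi_m)\frac{\mathbb Eg_m}{s_m}=\frac{K\tau^*}2\,\mathbb E\frac{Y^2}c. \tag{17}$$
The variables $\chi_m$ are linearly independent because $x$ has a density. So (17) is positive unless $s=s^*$, which proves uniqueness. On a compact subset of $\mathcal S$, it is at least $\lambda|\pi-\pi^*|^2$ for some $\lambda>0$.

For general $\phi$, Lemma 1 changes $\mathbb Eg$ by $O(|e|^2)$. Projection does not increase the distance to $\pi^*$, so
$$\mathbb E[|\pi_t-\pi^*|^2\mid\mathcal F_{t-1}]\le(1-2\lambda\gamma_t)|\pi_{t-1}-\pi^*|^2+C\gamma_t|e_{t-1}|^2+C\gamma_t^2.$$
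The bound (11) needs only that $s_t$ stay in a compact subset of $(0,\infty)^M$. Thus $e_t\to0$ and $\sum_t\gamma_t|e_{t-1}|^2<\infty$ almost surely. The Robbins–Siegmund theorem and $\sum_t\gamma_t=\infty$ now give $\pi_t\to\pi^*$ almost surely. □
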